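# Ockham's Razor for Every Solvable Metrizable Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Genin and Lin justify Ockham's razor by showing that it minimizes cycles and reversals of opinion. Their full theorem assumes that the problem has a simplicity concept with open upward sets. We remove that assumption for metrizable information spaces. Every solvable question over such a space is decided by a question with a cycle-free, reversal-optimal solution, and those solutions are exactly the ones that obey both of Ockham's razors. They also attain the least possible ordinal bound on reversals for the original question. The earlier assumption can fail even on a countable set of real numbers. We also settle the open question whether every solvable problem has a simplicity concept. The answer is yes for metrizable spaces, and no for Hausdorff spaces, even when the question is binary.

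Key words: Ockham's razor, simplicity, learning in the limit, reversals, stratification, Cantor–Bendixson rank, metrizability.

## 1 Introduction

A method that answers an inductive question must be prepared to change its mind. Kelly, Genin and Lin (2014), henceforth KGL, argue that Ockham's razor is what keeps those changes to a minimum. They replace the given question with a *simplicity concept*: a stratification of the possible worlds whose true cell, together with incoming information, yields the true answer. Their main theorem (propositions 36–41) says that avoiding cycles of opinion about that cell requires Ockham's *vertical* razor. If the concept has *open upward sets*, the theorem also says that optimality with respect to reversals is equivalent to Ockham's *horizontal* razor, and that a single method achieves both aims. The scope of that argument depends on two questions.

I. Does every solvable problem have a simplicity concept?

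II. Is every solvable problem decided by some question for which both aims can be achieved?

KGL leave question (I) open in their section 14. Later work bears on both questions. Baltag, Gierasimczuk and Smets (2016) show that every solvable problem can be solved by AGM conditioning. They refine the problem to a *pseudo-stratification*, in which each cell need only respect the closures of the cells enumerated before it. That falls short of a simplicity concept, and it does not provide reversal optimality. Kelly, Genin and Lin (2016) and Genin and Kelly (2019) develop the razors in terms of the information topology itself. They show that cycle-free solutions draw only refutable conclusions, and they relate reversal optimality to forcible reversal sequences and to a norm called patience. Ordinal bounds on mind changes (Freivalds and Smith, 1993) are governed by Cantor–Bendixson rank (Luo and Schulte, 2006; de Brecht, 2013). That rank supplies a simplicity concept for *scattered* problems (KGL, proposition 42), but many solvable problems are not scattered. To our knowledge, none of this work answers (I) or (II) for metrizable spaces.

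This paper answers both questions affirmatively for metrizable spaces, and negatively for Hausdorff spaces. Sections 2 and 3 review the framework. Section 4 states the razors for an arbitrary question and proves KGL's equivalence without any structural hypothesis. That section is close to the work on patience just cited, and serves as preparation. Section 5 isolates a topological condition, *coherence*, under which both aims can be achieved.

Section 6 contains the main result: every solvable question over a metrizable space is decided by a coherent question, and the change of question costs nothing in worst-case reversals. Section 7 constructs simplicity concepts for all such problems. Section 8 presents three counterexamples. The first shows that the main result cannot be obtained by applying KGL's theorem to a well-chosen simplicity concept. The other two show that "metrizable" cannot be weakened to "Hausdorff". The proofs are collected in section 10.

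## 2 Problems and Solutions

The definitions in this section and the next are KGL's, except where noted. An *empirical problem* is a triple $(W,\mathcal I,\mathcal Q)$. The set $W$ consists of possible worlds. The *information states* in $\mathcal I$ are non-empty sets that form a countable basis for a topology on $W$. The *question* $\mathcal Q$ is a countable partition of $W$ into non-empty *answers*, also called *cells*.

Write $\mathcal I(w)$ for the set of states containing $w$, and $\mathcal Q(w)$ for the answer containing $w$. Write $\mathsf{cl}$ for closure, and $\mathsf{rel}_{\mathcal Q}(X)$ for the union of the answers that meet $X$. A set is *locally closed* iff it is open in its closure or, equivalently, is a difference of closed sets.

A *method* $\lambda$ for $\mathcal Q$ assigns to each $E\in\mathcal I$ a non-empty union of answers, each of which meets $E$. Output $\mathsf{rel}_{\mathcal Q}(E)$ amounts to suspension of judgment. State $E\in\mathcal I(w)$ *locks* $\lambda$ at $w$ iff $\lambda(F)=\mathcal Q(w)$ for all $F\in\mathcal I(w)$ with $F\subseteq E$. Method $\lambda$ is a *solution* iff it has a locking state at every world. In that case, every neighborhood of $w$ includes a state that locks $\lambda$ at $w$. We use the following known result (Baltag et al., 2016, theorem 2; Genin and Kelly, 2017, theorem 1.3).

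> **Solvability criterion.** A question has a solution iff each answer is a countable union of locally closed sets.

In a metrizable space, every locally closed set is a countable union of closed sets. So if $\mathcal Q$ is solvable and $W$ is metrizable, then $W$ is covered by countably many closed sets, each included in an answer.

Call $X\subseteq W$ *settled* iff each $w\in X$ has a neighborhood $U$ such that $U\cap X\subseteq\mathcal Q(w)$. Discrete sets are settled, and so are subsets of settled sets. Question $\mathcal S$ *decides* $\mathcal Q$ iff every cell of $\mathcal S$ is settled. Then each solution $\lambda$ to $\mathcal S$ induces a solution to $\mathcal Q$:
$$\lambda_{\mathcal Q}(E)=\mathsf{rel}_{\mathcal Q}(\lambda(E)\cap E).$$

## 3 Simplicity and Directness

Question $\mathcal S$ is a *simplicity concept* for $\mathcal Q$ iff:

(s1). each cell of $\mathcal S$ is locally closed;

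(s2). if $C,D\in\mathcal S$ and $C$ meets $\mathsf{cl}(D)$, then $C\subseteq\mathsf{cl}(D)$;

(s3). $\mathcal S$ decides $\mathcal Q$.

Condition (s2) is known in geometry as the frontier condition (see Waas et al., 2024). The cells are called *degrees*, and $C\preceq D$ means that $C\subseteq\mathsf{cl}(D)$. That relation is a partial order, because two non-empty, locally closed sets with the same closure must meet.

The concept has *open upward sets* iff $\bigcup\{D:C\preceq D\}$ is open for each degree $C$. In that case, the closure of any union $H$ of degrees is again a union of degrees. For if $C$ meets $\mathsf{cl}(H)$, then the upward set of $C$ meets $H$, so $C\subseteq\mathsf{cl}(H)$.

Now let $\mathcal Q$ be any question. A sequence $(H_0,\dots,H_n)$ of outputs is a *reversal sequence* iff successive entries are disjoint. It is a *cycle* iff, in addition, $n\ge1$ and $H_n\subseteq H_0$. A *history* is a finite sequence $E_0\supseteq\dots\supseteq E_n$ of information states. Let $\mathsf{Hst}(C,E)$ be the set of histories such that $E_0\subseteq E$ and $E_n$ meets $C$. Define:

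> $\lambda\sqsubseteq_E\mu$ iff, for each answer $C$ and each $(E_0,\dots,E_n)\in\mathsf{Hst}(C,E)$ along which $\lambda$ produces a reversal sequence, there exists $(F_0,\dots,F_n)\in\mathsf{Hst}(C,E)$ such that $\mu(F_i)\subseteq\lambda(E_i)$ for all $i$.

Thus, $\lambda\sqsubseteq_E\mu$ says that $\lambda$ does at least as well as $\mu$, given $E$. (KGL write the comparison in the opposite direction. They also require strictly decreasing histories, which is automatic when successive outputs are disjoint.)

A solution $\lambda$ is *reversal optimal* iff $\lambda\sqsubseteq_E\mu$ for all states $E$ and all solutions $\mu$. It is *reversal sub-optimal* iff $\mu\sqsubseteq_E\lambda$ and $\lambda\not\sqsubseteq_E\mu$ for some state $E$ and some solution $\mu$. It is *cycle-free* iff it produces no cycle along any history, in which case it is cycle-optimal in KGL's sense. We call a solution *direct* iff it is both cycle-free and reversal optimal.

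## 4 Ockham's Razors without a Simplicity Order

An arbitrary question has no simplicity order, but one can still ask which answers nature can elicit in succession. Define the *path sets* of $\mathcal Q$ by:
$$\langle\,\rangle=W;\qquad \langle A_1,\dots,A_n\rangle=\mathsf{cl}\big(A_1\cap\langle A_2,\dots,A_n\rangle\big),\quad\text{for } A_1,\dots,A_n\in\mathcal Q.$$
If $E$ meets $\langle A_1,\dots,A_n\rangle$, then every solution can be led from $E$ through those answers, in that order. The use of nested closures to describe forcible sequences is taken from the work of Genin and Kelly (2019).

Say that output $H$ satisfies, in response to $E$:

- the *vertical razor* iff $E\cap\mathsf{cl}(H)\subseteq H$;
- the *horizontal razor* iff $H$ meets $E\cap Z$, for every path set $Z$ that meets $E$.

A method satisfies a razor iff all of its outputs do.

For a simplicity concept, the non-empty path sets are $W$ and the closures of the degrees. The horizontal razor then says that each degree compatible with $E$ lies at or above some disjunct of $H$, which is KGL's definition. The vertical razor is in the form given by their proposition 33.

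**Proposition 1.** *Let $\lambda$ be a solution to an arbitrary question. Then the following are equivalent:*

1. *$\lambda$ is reversal optimal;*
2. *$\lambda$ is not reversal sub-optimal;*
3. *$\lambda$ satisfies the horizontal razor.*

That is KGL's proposition 37, with local closure, the frontier condition, and open upward sets all deleted from the hypothesis. KGL also restrict attention to what they call $\sigma$-homogeneous methods. We do not need that restriction, but the proposition holds under it as well, since the method that improves on a violator differs from it only by suspending judgment.

**Proposition 2.** *A solution to an arbitrary question is direct iff it satisfies both razors. A solution that violates the vertical razor produces a cycle.*

The second sentence is known (KGL, proposition 39; Genin and Kelly, 2019).

## 5 Coherent Questions

The preceding results recommend the razors only if some solution obeys them. Say that a question is *coherent* iff:

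(c1). each answer is locally closed;

(c2). each world $w$ has a neighborhood that meets only those path sets that contain $w$.

**Proposition 3.** *Every coherent question has a direct solution. If $\mathcal I$ is closed under finite unions, then every question with a direct solution is coherent.*

Closing $\mathcal I$ under finite unions does not change the topology. So the coherent questions are exactly those that have direct solutions for every countable basis of the given topology. For simplicity concepts, coherence reduces to KGL's hypothesis.

**Proposition 4.** *For a simplicity concept $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ has open upward sets;*
2. *$\mathcal S$ is coherent;*
3. *some solution to $\mathcal S$ is not reversal sub-optimal.*

For example, let $W$ be the rational line, and ask which world is actual. That question is its own simplicity concept, and its upward sets are singletons. So all of its solutions are reversal sub-optimal. In general, therefore, one must pass to a deciding question, as KGL do.

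## 6 A Justification for Every Solvable Metrizable Problem

Recall the Cantor–Bendixson construction for $\mathcal Q$. Let $X_0=W$, take intersections at limit ordinals, and let:
$$X_{\beta+1}=\{w\in X_\beta: w\in\mathsf{cl}(X_\beta\setminus\mathcal Q(w))\}.$$
Let $\alpha$ be least such that $X_{\alpha+1}=X_\alpha$. Call the sets $R_\beta=X_\beta\setminus X_{\beta+1}$, for $\beta<\alpha$, the *layers*, and call $P=X_\alpha$ the *kernel*. The problem is *scattered* iff $P$ is empty. Our main result places no restriction on $P$.

**Proposition 5.** *Suppose that $W$ is metrizable and that $\mathcal Q$ is solvable. Then $\mathcal Q$ is decided by a coherent question $\mathcal S$, whose cells are the layers together with countably many subsets of the kernel. Consequently:*

1. *$\mathcal S$ has a solution that is both cycle-free and reversal optimal;*
2. *the solutions of that kind are exactly those that satisfy both razors;*
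3. *every other solution to $\mathcal S$ produces a cycle or is reversal sub-optimal.*

The idea is to divide the kernel into settled levels $L_0,L_1,\dots$, whose initial unions are closed. Condition (c2) is threatened at a world $w$ when infinitely many levels occur near $w$, for then infinitely many path sets may approach $w$ without containing it. We avoid that situation where it can be avoided. Where it cannot, there is room to move small, countable, compact sets to lower levels, until every increasing sequence of levels above that of $w$ is realized arbitrarily close to $w$. That must be done simultaneously inside the closure of every layer.

One might worry that such a construction makes a method optimal merely by making the question harder. The next result addresses that worry. For a method $\mu$ and a state $G$, define recursively:

> $r_\mu(G)\ge\beta$ iff, for each $\gamma<\beta$, there exists a state $F\subseteq G$ such that $\mu(F)\cap\mu(G)=\varnothing$ and $r_\mu(F)\ge\gamma$.

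Let $r_\mu(G)$ be the greatest such ordinal, or $\infty$ if every ordinal qualifies. Let $\mathsf{rev}_\mu(E)$ be the supremum of $r_\mu(G)$ over states $G\subseteq E$. When finite, that is the greatest number of successive reversals that $\mu$ can perform, given $E$.

**Proposition 6.** *Let $\mathcal S$ be as in proposition 5, and let $\lambda$ be a direct solution to $\mathcal S$. Then, for every solution $\mu$ to the original question $\mathcal Q$ and every $E\in\mathcal I$:*
$$\mathsf{rev}_{\lambda_{\mathcal Q}}(E)\;\le\;\mathsf{rev}_\lambda(E)\;\le\;\mathsf{rev}_\mu(E).$$

So whenever any solution to $\mathcal Q$ has a finite or ordinal bound on its reversals given $E$, the Ockham solutions to $\mathcal S$ meet that bound. When no such bound exists, proposition 5 still distinguishes them from their competitors in $\mathcal S$.

## 7 Existence of Simplicity Concepts

A coherent question need not satisfy (s2), so question (I) requires a separate argument. A question is *purely inductive* iff every answer has empty interior.

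**Proposition 7.** *Suppose that $W$ is metrizable and that $\mathcal Q$ is solvable.*

1. *$\mathcal Q$ has a simplicity concept that refines $\mathcal Q$ and has no chain of three degrees.*
2. *If $\mathcal Q$ is purely inductive, then it also has a simplicity concept of order type $\omega$ with open upward sets.*

Hence, KGL's results on cycles apply, as stated, to every solvable metrizable problem. Their results on reversals apply to every such problem that is purely inductive.

## 8 Counterexamples

KGL's hypothesis is now known to be satisfiable, for solvable metrizable problems, both when the kernel is empty and when it is all of $W$. It can fail in between.

**Proposition 8.** *There exists a countable set $W$ of real numbers, with the usual topology, whose partition into singletons is solvable but has no simplicity concept with open upward sets.*

By proposition 4, every solution to every simplicity concept for that problem is reversal sub-optimal. Yet proposition 5 applies to it. So the passage from simplicity concepts to coherent questions is essential.

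By Urysohn's theorem, a space with a countable basis is metrizable iff it is regular and Hausdorff. Regularity cannot be dropped from proposition 7.1 or from proposition 5.

**Proposition 9.** *There exists a solvable, binary question over a Hausdorff information space that has no simplicity concept.*

**Proposition 10.** *There exists a solvable question $\mathcal Q$ over a Hausdorff information space such that every solution to every question that decides $\mathcal Q$ is reversal sub-optimal.*

Proposition 9 answers KGL's open question, in its full generality, in the negative.

## 9 Conclusion and Projects

Over a metrizable information space, solvability alone suffices for the justification of both razors. That covers sequences of discrete observations, real parameters measured with increasing accuracy, and separable spaces of functions under the uniform norm. It does not cover all of KGL's examples, since their Alexandrov and rectangle topologies are not, in general, metrizable. Propositions 1–4 hold there as well.

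Two projects remain. The first is to characterize the non-metrizable problems that are decided by coherent questions. The second concerns objectivity. The layers are determined by the problem, but our division of the kernel depends on a metric and on several enumerations. We have shown that a suitable division always exists, and have not addressed which division, if any, should be preferred.

## 10 Proofs

Two facts about path sets are used repeatedly. First, $\langle A_1,\dots,A_n\rangle$ is included in both $\mathsf{cl}(A_1)$ and $\langle A_2,\dots,A_n\rangle$. Second, deleting an immediate repetition of an answer leaves a path set unchanged, because $A\cap\mathsf{cl}(A\cap Z)=A\cap Z$ for closed $Z$. The following is the standard forcing argument.

**Lemma 1.** *If $\mu$ is a solution and $E$ meets $\langle A_0,\dots,A_n,C\rangle$, then there exists $(F_0,\dots,F_n)\in\mathsf{Hst}(C,E)$ such that $\mu(F_i)=A_i$ for all $i$.*

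*Proof of lemma 1.* Let $F_{-1}=E$. Suppose that $F_{i-1}$ meets $\langle A_i,\dots,A_n,C\rangle$. Since $F_{i-1}$ is open, it contains some $w\in A_i\cap\langle A_{i+1},\dots,A_n,C\rangle$. Let $F_i\subseteq F_{i-1}$ lock $\mu$ at $w$. Then $\mu(F_i)=A_i$, and the construction continues. At the end, $F_n$ meets $\mathsf{cl}(C)$, so it meets $C$. $\square$

*Proof of proposition 1.* By definition, (1) implies (2).

Assume (3), and let $(E_0,\dots,E_n)\in\mathsf{Hst}(C,E)$. Choose answers $A_n,\dots,A_0$ as follows, starting from the fact that $E_n$ meets $\langle C\rangle$. If $E_i$ meets $Z=\langle A_{i+1},\dots,A_n,C\rangle$, the razor provides an answer $A_i\subseteq\lambda(E_i)$ that meets $E_i\cap Z$. Then $E_i$ meets $\langle A_i,\dots,A_n,C\rangle$, and so does every superset of $E_i$. In the end, $E$ meets $\langle A_0,\dots,A_n,C\rangle$. By lemma 1, every solution $\mu$ has a history in $\mathsf{Hst}(C,E)$ with $\mu(F_i)=A_i\subseteq\lambda(E_i)$. So (1) holds.

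Finally, suppose that (3) fails. Then some path set $Z=\langle H_1,\dots,H_n\rangle$ meets some state $E$, while $H_0=\lambda(E)$ misses $E\cap Z$. Since $H_0$ meets $E$, we have $n\ge1$. We may assume that successive answers among $H_1,\dots,H_n$ are distinct. The answer $H_1$ meets $E\cap Z$, so it is disjoint from $H_0$. Apply lemma 1 to $Z=\langle H_1,\dots,H_n,H_n\rangle$, and prefix $E$ to the resulting history. That yields a history in $\mathsf{Hst}(H_n,E)$ along which $\lambda$ produces the reversal sequence $(H_0,\dots,H_n)$.

Let $Z_{n+1}=W$ and $Z_i=\mathsf{cl}(H_i\cap Z_{i+1})$ for $0\le i\le n$. Then $Z_1=Z$, so the open set $E$ misses $Z_0$. Call a state $F$ *bad* iff, for some $i\le n$:
$$\lambda(F)\subseteq H_i,\qquad F\cap Z_{i+1}\ne\varnothing,\qquad F\cap Z_i=\varnothing.$$
Let $\mu(F)=\mathsf{rel}_{\mathcal Q}(F)$ if $F$ is bad, and let $\mu(F)=\lambda(F)$ otherwise.

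To see that $\mu$ is a solution, fix $w$. Every sufficiently small $F\in\mathcal I(w)$ satisfies $\lambda(F)=\mathcal Q(w)$ and misses each $Z_i$ that omits $w$. If such an $F$ meets $Z_{i+1}$ and $\lambda(F)\subseteq H_i$, then $w\in H_i\cap Z_{i+1}\subseteq Z_i$. So $F$ is not bad, and $\mu(F)=\mathcal Q(w)$.

Since $\lambda(F)\subseteq\mu(F)$ for all $F$, each history serves as its own witness that $\mu\sqsubseteq_E\lambda$.

Next, if $\mu(F)\subseteq H_i$ and $F$ meets $Z_{i+1}$, then $F$ meets $Z_i$. For otherwise $F$ is bad, so $F\subseteq\mu(F)\subseteq H_i$, and then $\varnothing\ne F\cap Z_{i+1}\subseteq Z_i$ after all. Now suppose that a history satisfies $\mu(F_i)\subseteq H_i$ for all $i\le n$. By downward induction, $F_0$ meets $Z_0$, so $F_0\not\subseteq E$. Hence $\lambda\not\sqsubseteq_E\mu$, and (2) fails. $\square$

**Lemma 2.** *Suppose that $\lambda$ satisfies both razors, that $F\subseteq E$ are states, and that $\lambda(F)\cap\lambda(E)=\varnothing$. Then $F\cap\lambda(E)=\varnothing$.*

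*Proof of lemma 2.* Suppose that $F$ meets an answer $A\subseteq\lambda(E)$. By the horizontal razor, $\lambda(F)$ meets $F\cap\mathsf{cl}(A)$. By the vertical razor at $E$, that set is included in $\lambda(E)$. Contradiction. $\square$

*Proof of proposition 2.* Suppose that $\lambda$ satisfies both razors. It is reversal optimal by proposition 1. If it produces a reversal sequence along $(E_0,\dots,E_n)$, with $n\ge1$, then $E_1$ misses $\lambda(E_0)$ by lemma 2. So $E_n$ misses $\lambda(E_0)$. But $E_n$ meets $\lambda(E_n)$, so the sequence is not a cycle.

Suppose that $\lambda$ violates the vertical razor at $E$. Let $H=\lambda(E)$, and choose $w\in(E\cap\mathsf{cl}(H))\setminus H$. Let $F\subseteq E$ lock $\lambda$ at $w$. Choose $v\in F\cap H$, and let $G\subseteq F$ lock $\lambda$ at $v$. Then $\lambda$ produces a cycle along $(E,F,G)$. So a direct solution satisfies the vertical razor, and it satisfies the horizontal razor by proposition 1. $\square$

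*Proof of proposition 3.* Suppose that $\mathcal Q$ is coherent, and enumerate its answers. Let $\lambda(E)$ be the first answer that satisfies both razors in response to $E$, if there is one, and $\mathsf{rel}_{\mathcal Q}(E)$ otherwise. Then $\lambda$ is a method that satisfies both razors. Fix $w$, and let $A=\mathcal Q(w)$. By coherence, $w$ has a neighborhood $U$ that meets only path sets containing $w$, such that $U\cap\mathsf{cl}(A)\subseteq A$. Let $F\in\mathcal I(w)$ with $F\subseteq U$. Then $A$ satisfies both razors in response to $F$. Any answer that does so meets $F\cap\mathsf{cl}(A)\subseteq A$, and so equals $A$. Hence $\lambda$ is a solution, and it is direct by proposition 2.

Conversely, suppose that $\lambda$ is direct and that $\mathcal I$ is closed under finite unions. Let $E$ lock $\lambda$ at $w$, and let $A=\mathcal Q(w)$. The vertical razor gives $E\cap\mathsf{cl}(A)\subseteq A$. Since $w$ is arbitrary, (c1) follows.

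For (c2), we show by induction on length that every path set meeting $E$ contains $w$. That is trivial for $W$. Suppose that $Z=\mathsf{cl}(B\cap Z')$ meets $E$, where $B$ is an answer and $Z'$ is a shorter path set. Choose $v\in E\cap B\cap Z'$. By the induction hypothesis, $w\in Z'$. If $B=A$, then $w\in Z$. Suppose, then, that $B\ne A$ and $w\notin Z$. Note that $v\notin\mathsf{cl}(A)$. Choose $F\in\mathcal I(w)$ within $E\setminus Z$, and $G\in\mathcal I(v)$ within $E\setminus\mathsf{cl}(A)$. Then $\lambda(F\cup G)=A$. The state $F\cup G$ meets $Z$, but misses $A\cap Z$, contrary to the horizontal razor. $\square$

*Proof of proposition 4.* Assume (1). If $\mathsf{cl}(C)$ meets the open upward set of $\mathcal S(w)$, then so does $C$, and hence $w\in\mathsf{cl}(C)$. So (2) holds. By proposition 3, (2) implies (3). Finally, let $\lambda$ witness (3), and let $E$ lock $\lambda$ at $w$. By proposition 1, $\mathcal S(w)$ meets $\mathsf{cl}(C)$ for each degree $C$ that meets $E$. By (s2), $E$ is included in the upward set of $\mathcal S(w)$. So (1) follows, by transitivity of $\preceq$. $\square$

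For the next two lemmas, and for propositions 5 and 7, fix a metric $d$ for $W$. Let $O^{(r)}$ denote the $r$th derived set of a space $O$, so that $O^{(0)}=O$ and $O^{(r+1)}$ consists of the non-isolated points of $O^{(r)}$. A *$k$-tower* is a compact set $T$, partitioned into non-empty, discrete sets $T_1,\dots,T_k$, such that $\mathsf{cl}(T_i)=T_1\cup\dots\cup T_i$ for each $i$.

**Lemma 3.** *If $O$ is a metric space and $y\in O^{(k-1)}$, then every neighborhood of $y$ in $O$ includes a $k$-tower with $T_1=\{y\}$.*

*Proof of lemma 3.* The case $k=1$ is trivial. Let $y\in O^{(k)}$. Choose $y_m\in O^{(k-1)}$ at distances $d_m>0$ from $y$, such that $d_{m+1}\le d_m/4$. The open balls of radius $d_m/2$ about the $y_m$ are pairwise disjoint, and they lie in the given neighborhood if $d_0$ is small enough. By the induction hypothesis, the $m$th ball includes a $k$-tower $T^m$. Then $T_1=\{y\}$ and $T_{i+1}=\bigcup_mT^m_i$ define a $(k+1)$-tower. $\square$

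A *grading* of $X\subseteq W$ is a function $\ell:X\to\mathbb N$ such that each set $\{\ell\le n\}$ is closed in $X$ and each *level* $L_n=\{\ell=n\}$ is settled. The restriction of a grading to a subset is a grading. For closed $K$ and a finite, strictly increasing sequence $s$ of natural numbers, define $Z(s,K)$ by:
$$Z((\,),K)=K;\qquad Z((n_1,\dots,n_r),K)=\mathsf{cl}\big(L_{n_1}\cap Z((n_2,\dots,n_r),K)\big).$$
These sets are closed, and they are monotone in $K$.

**Lemma 4.** *Suppose that $W$ is metrizable and $\mathcal Q$ is solvable. Let $P$ be closed, and let $\mathcal K$ be a countable family of closed sets. Then $P$ has a grading $\ell$ such that, for all $K\in\mathcal K$ and $w\in K\cap P$, at least one of the following holds:*

*(a) $\ell$ is bounded on $U\cap K\cap P$, for some neighborhood $U$ of $w$;*

*(b) $w\in Z(s,K)$, for every $s$ whose entries all exceed $\ell(w)$.*

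*Proof of lemma 4.* By monotonicity, we may replace each $K$ with $K\cap P$. Call $w\in K$ *deep in $K$* iff no relative neighborhood of $w$ in $K$ has a bounded grading.

*Step 1: an initial grading.* If $w\in K$ is not deep in $K$, then the intersection of $K$ with a small closed ball about $w$ has a bounded grading. Since the basis is countable, the interiors in $K$ of countably many such sets cover all points of $K$ that are not deep. Collect those sets for all $K\in\mathcal K$, and add countably many closed, settled subsets of $P$ that cover $P$. List the results as $Y_0,Y_1,\dots$, with repetitions if necessary.

Each $Y_j$ is closed and has a bounded grading $g_j$. By adding constants, arrange that $g_j$ takes values in $[a_j,a_{j+1})$, where $0=a_0<a_1<\cdots$. Let $\ell_0(w)=g_j(w)$, for the least $j$ such that $w\in Y_j$. For $a_j\le n<a_{j+1}$, we have:
$$\{\ell_0\le n\}=Y_0\cup\dots\cup Y_{j-1}\cup\{g_j\le n\},\qquad\{\ell_0=n\}\subseteq\{g_j=n\}.$$
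So $\ell_0$ is a grading of $P$. It is bounded on each $Y_j$. Hence every function $\ell\le\ell_0$ satisfies (a) whenever $w$ is not deep in $K$.

*Step 2: room for towers.* Let $w$ be deep in $K$, let $U$ be an open neighborhood of $w$, and let $g$ be any grading of $P$. We claim that, for all $N$ and all $k\ge1$, the set $O=U\cap K\cap\{g>N\}$ includes a $k$-tower.

Otherwise, $O^{(k-1)}=\varnothing$ by lemma 3. Define $g'$ on $U\cap K$ to agree with $g$ outside $O$, and to equal $N+k-r$ on $O^{(r)}\setminus O^{(r+1)}$, for $r<k-1$. The new values exceed $N$, and the new levels are discrete. Each set $O\setminus O^{(r)}$ is open in $U\cap K$, so the sets $\{g'\le m\}$ are closed in $U\cap K$. Thus $g'$ is a bounded grading of $U\cap K$, although $w$ is deep in $K$. Contradiction.

*Step 3: lowering.* List all quadruples $(K,U,n,k)$, with $K\in\mathcal K$, $U\in\mathcal I$, $n\ge0$ and $k\ge1$, so that each occurs infinitely often. Suppose that the grading $\ell_j$ is given and that the $j$th quadruple is $(K,U,n,k)$.

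If no $x\in U$ is deep in $K$ and has $\ell_j(x)\le n$, let $\ell_{j+1}=\ell_j$. Otherwise, choose such a point $x_j$. Choose $N\ge n+k$ at least as large as every value assigned to a tower at an earlier stage. By step 2, there is a $k$-tower
$$T\subseteq U\cap K\cap\{\ell_j>N\}$$
that lies within distance $2^{-j}$ of $x_j$. Let $\ell_{j+1}=n+i$ on $T_i$, and let $\ell_{j+1}=\ell_j$ outside $T$.

Then $\ell_{j+1}\le\ell_j$. Each set $\{\ell_{j+1}\le m\}$ is the union of $\{\ell_j\le m\}$ with a closed subset of $T$. The new level $n+i$ is the union of the settled sets $\{\ell_j=n+i\}$ and $T_i$. They lie in the disjoint closed sets $\{\ell_j\le N\}$ and $T$, so their union is settled. The other levels can only shrink. Hence $\ell_{j+1}$ is a grading.

By the choice of $N$, the towers are pairwise disjoint. So each point changes its value at most once. Let $\ell$ be the pointwise limit of the $\ell_j$.

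*Step 4: the limit is a grading.* We show, by induction on $m$, that $\{\ell\le m\}$ is closed and $L_m$ is settled. The set $G=\{\ell<m\}$ is closed, either by the induction hypothesis or because $m=0$.

If stage $j$ assigns some value $\le m$, then its parameter $n$ is less than $m$. So $x_j\in G$, and the tower of that stage lies within $2^{-j}$ of $G$. Hence each point of $P\setminus G$ has a relative neighborhood $V\subseteq P\setminus G$ that meets only finitely many such towers. On $V$, we have $\ell_j\ge\ell\ge m$. So, for large $j$:
$$L_m\cap V=\{\ell_j\le m\}\cap V=\{\ell_j=m\}\cap V.$$
Therefore $L_m$ is settled and is closed in $P\setminus G$. It follows that $G\cup L_m$ is closed.

*Step 5: deep points satisfy (b).* Let $w$ be deep in $K$, and let $n=\ell(w)$. The case of empty $s$ is trivial, so let $s=(n_1,\dots,n_r)$ with $n<n_1$. Let $U\in\mathcal I(w)$. The quadruple $(K,U,n,n_r-n)$ occurs at some stage $j$ with $\ell_j(w)=n$. That stage provides a tower $T\subseteq U\cap K$ such that $T_i\subseteq L_{n+i}$ for all $i$.

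Now $T_{n_r-n}\subseteq L_{n_r}\cap K$, and $T_{n_t-n}\subseteq L_{n_t}\cap\mathsf{cl}(T_{n_{t+1}-n})$ for $t<r$. By downward induction on $t$, we obtain $T_{n_1-n}\subseteq Z(s,K)$. So every $U\in\mathcal I(w)$ meets the closed set $Z(s,K)$, which therefore contains $w$. Since $\ell\le\ell_0$, the points that are not deep satisfy (a). $\square$

*Proof of proposition 5.* Each layer $R_\beta$ is settled and is open in $X_\beta$. So each $X_\beta$ is closed. For each $\beta<\alpha$, some state meets $X_\beta$ and misses $X_{\beta+1}$. Those states are distinct, so $\alpha$ is countable.

Suppose that an open set $U$ misses $R_\beta$. Then $U\cap X_{\beta+1}=U\cap X_\beta$. Since $U\cap X_{\gamma+1}$ depends only on $U\cap X_\gamma$, it follows by induction that $U\cap X_\gamma=U\cap X_\beta$ for all $\gamma\ge\beta$. Hence:
$$R_\gamma\subseteq\mathsf{cl}(R_\beta),\quad\text{for }\beta\le\gamma<\alpha.\tag{$*$}$$
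Let $\mathcal K=\{W\}\cup\{\mathsf{cl}(R_\beta):\beta<\alpha\}$. By $(*)$, every non-empty subfamily of $\mathcal K$ has a largest member.

Apply lemma 4 to the kernel $P$ and to $\mathcal K$. Let $\mathcal S$ consist of the layers and the non-empty levels $L_n$. Every cell is settled, so $\mathcal S$ decides $\mathcal Q$. Order the cells by placing the levels first, in increasing order of index, and then the layers, in decreasing order of index. For each cell $C$, the union of the cells $\le C$ is closed, and so is the union of the cells $<C$. So (c1) holds.

Consider a non-empty path set $\langle C_1,\dots,C_r\rangle$ of $\mathcal S$, without immediate repetitions. Each $C_i$ meets $\mathsf{cl}(C_{i+1})$, so $C_1<\dots<C_r$. The sequence therefore consists of levels followed by layers. By $(*)$, the path set of the layers alone is the closure of the first of them, or is $W$ if there are none. So every non-empty path set has the form $Z(s,K)$, with $K\in\mathcal K$.

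Fix $w$. Call a family of pairs $(s,K)$ *harmless* iff a single neighborhood of $w$ misses every corresponding set $Z(s,K)$ that omits $w$. A finite union of harmless families is harmless. For (c2), we must show that the family of all pairs is harmless.

First, the pairs with a fixed $s$ form a harmless family. For if any of their sets omit $w$, there is a largest one that does, and it is closed.

If $w\notin P$, we are done, because $Z(s,K)\subseteq P$ for non-empty $s$. So let $w\in P$ and $n=\ell(w)$. Call $K\in\mathcal K$ *shallow* iff $\ell$ is bounded on $U\cap K\cap P$ for some open neighborhood $U$ of $w$. Every pair belongs to one of three families.

*Family 1: $s$ begins with an entry less than $n$.* Then $Z(s,K)$ is included in the closed set $\{\ell<n\}$, which omits $w$. So the family is harmless.

*Family 2: $K$ is shallow.* If there are such sets, let $K_0$ be the largest, with neighborhood $U$ and bound $N$. If $K$ is shallow and the last entry of $s$ is $m>N$, then $Z(s,K)\subseteq\mathsf{cl}(L_m\cap K_0)$, which misses $U$. Only finitely many sequences $s$ remain. So the family is harmless.

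*Family 3: $K$ is not shallow, and all entries of $s$ are at least $n$.* Then $w\in K$, since otherwise $W\setminus K$ would witness shallowness. By lemma 4, (b) holds. So $w\in Z(s,K)$ if all entries exceed $n$. Since $w\in L_n$, the same is true if $s$ begins with $n$. So the family is harmless.

Thus $\mathcal S$ is coherent. Claims (1)–(3) follow from propositions 1–3. $\square$

*Proof of proposition 6.* Let $F\subseteq G$ be states. A cell common to $\lambda(F)$ and $\lambda(G)$ contains some $v\in F$, and then $\mathcal Q(v)$ is included in both $\lambda_{\mathcal Q}(F)$ and $\lambda_{\mathcal Q}(G)$. So each reversal by $\lambda_{\mathcal Q}$ is a reversal by $\lambda$. The first inequality follows by induction.

Next, we show by induction on $\beta$ that $r_\mu(G)\ge\beta$ whenever $G$ locks $\mu$ at some $w\in X_\beta$. Let $\gamma<\beta$. Then $w\in X_{\gamma+1}$, so $G$ contains some $v\in X_\gamma\setminus\mathcal Q(w)$. Let $F\subseteq G$ lock $\mu$ at $v$. Then $\mu(F)\cap\mu(G)=\varnothing$ and $r_\mu(F)\ge\gamma$, as required. So $\mathsf{rev}_\mu(E)\ge\beta$ whenever $E$ meets $X_\beta$. In particular, $\mathsf{rev}_\mu(E)=\infty$ if $E$ meets $P$.

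Suppose, then, that $E$ misses $P$. We show by induction on $\beta$ that $r_\lambda(G)\le\beta$ whenever $G\subseteq E$ and $R_\beta\subseteq\lambda(G)$. Let $F\subseteq G$ with $\lambda(F)\cap\lambda(G)=\varnothing$. By lemma 2, $F$ misses $R_\beta$. By $(*)$, it misses every $R_\gamma$ with $\gamma\ge\beta$. So $\lambda(F)$ includes some $R_\gamma$ with $\gamma<\beta$, and hence $r_\lambda(F)<\beta$, as required.

For each state $G\subseteq E$, the output $\lambda(G)$ includes some layer $R_\beta$ that meets $E$. So $r_\lambda(G)\le\beta\le\mathsf{rev}_\mu(E)$. $\square$

*Proof of proposition 7.* For (1), cover $W$ with closed sets $F_0,F_1,\dots$, each included in an answer. Fix $n$, and let $G=\bigcup_{i<n}F_i$ and $Y=F_n\setminus G$. We partition $Y$ into locally closed cells whose closures *in $W$* are unions of those same cells. Since the sets $Y$ partition $W$ as $n$ varies, that yields a simplicity concept refining $\mathcal Q$.

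If $G$ is empty, take the closed set $Y$ as a single cell. Otherwise, for $k\ge1$, let:
$$Y_k=\{y\in F_n:d(y,G)\ge1/k\}.$$
These sets are closed in $W$, and their union is $Y$. Let $U_k$ be the interior of $Y_k$ relative to $Y$, and let $U_0=\varnothing$. Then $\mathsf{cl}(U_k)\subseteq Y_k\subseteq U_{k+1}$ for $k\ge1$. For $k\ge0$, define:
$$C_k=\mathsf{cl}(U_k)\setminus U_k,\qquad D_k=U_{k+1}\setminus\mathsf{cl}(U_k).$$
These sets are disjoint and cover $Y$. Each $C_k$ is closed in $W$. Each $D_k$ is open in $Y$, and hence is locally closed. We claim that:
$$\mathsf{cl}(D_k)=C_k\cup D_k\cup C_{k+1}.$$
The right side is the closed set $\mathsf{cl}(U_{k+1})\setminus U_k$, so it includes the left. A point of $C_{k+1}$ lies in $\mathsf{cl}(U_{k+1})$ and outside $\mathsf{cl}(U_k)$, so it lies in $\mathsf{cl}(D_k)$. Suppose that $y\in C_k\setminus\mathsf{cl}(D_k)$. Then $k\ge1$, and some relative neighborhood of $y$ in $Y$ is included in $U_{k+1}\setminus D_k\subseteq Y_k$. So $y\in U_k$, a contradiction. That proves the claim. Discard the empty cells. Every strict relation has a closed cell $C_k$ at its lower end, so there is no chain of three degrees.

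For (2), note that $P=W$ and $\mathcal K=\{W\}$ in the proof of proposition 5. Suppose that $\ell$ has a maximum $m$ on a non-empty open set $U$. Then $U\cap L_m=U\cap\{\ell\ge m\}$ is non-empty, open, and settled. So some answer has non-empty interior, contrary to hypothesis. Hence $\ell$ is unbounded near every world, and (b) of lemma 4 holds everywhere. It follows that $\mathsf{cl}(L_m)=\{\ell\le m\}$ for all $m$. The non-empty levels therefore form a simplicity concept of order type $\omega$, whose upward sets $\{\ell\ge m\}$ are open. $\square$

*Proof of proposition 8.* For $n\ge1$, let $t_n=2^{-n}$. By lemma 3, choose an $(n+1)$-tower $T^n\subseteq[0.9t_n,t_n]$ with $T^n_1=\{t_n\}$. Let:
$$J=\{0\}\cup\bigcup_{n\ge1}\big(\mathbb Q\cap[t_n,1.1t_n]\big),\qquad W=J\cup\bigcup_{n\ge1}T^n.$$
Then $W$ is countable, so its partition into singletons is solvable.

Suppose that $\mathcal S$ is a simplicity concept for that question, with open upward sets. Call unions of degrees *saturated*. Saturated sets are preserved by complements, arbitrary intersections and, as noted in section 3, closures. By (s3), each degree $C$ is discrete. So if $Y$ is saturated and $C\subseteq Y$, the points of $C$ that are not isolated in $Y$ form the saturated set $C\cap\mathsf{cl}(Y\setminus C)$. Hence every derived set $W^{(r)}$ is saturated.

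Since $J$ has no isolated points, we have:
$$W^{(r)}\setminus W^{(r+1)}=\bigcup_{n>r}T^n_{n+1-r},\qquad\bigcap_rW^{(r)}=J.$$
Therefore, the following set is saturated, for each $r\ge0$:
$$J\cap\mathsf{cl}\big(W^{(r)}\setminus W^{(r+1)}\big)=\{0\}\cup\{t_n:n>r\}.$$
Taking differences and intersections shows that $\{0\}$ and each $\{t_n\}$ are degrees. They are closed, so the upward set of $\{0\}$ contains no $t_n$. Since $t_n\to0$, that set is not open. Contradiction. $\square$

For the last two proofs, let $M$ be the Cantor space of binary sequences $x=(x(1),x(2),\dots)$. A *cylinder* is the set of all extensions of a finite sequence. We use countably many pairwise disjoint Bernstein subsets of $M$. They are obtained by the usual recursion through the perfect sets (cf. Oxtoby, 1980, chapter 5), choosing at each step one new point for each of the sets under construction. Each of them meets every non-empty perfect set, and hence is non-meager in every cylinder.

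The space $W$ will be a subset of $M$ with a finer topology, so it will be Hausdorff. The words *dense*, *meager* and *boundary* refer to $M$, whereas $\mathsf{cl}$ refers to $W$.

*Proof of proposition 9.* Let $\Pi$ consist of a least element $\bot$ and all pairs $(n,\xi)$, where $n\ge1$ and $\xi<\omega^n$ is an ordinal. Let $(n,\xi)<(m,\eta)$ iff either $n>m$, or $n=m$ and $\xi<\eta$. So $\Pi$ has order type
$$1+(\cdots+\omega^3+\omega^2+\omega),$$
and the elements above any given $p\ne\bot$ are well-ordered.

Let $M_\bot=M$ and $M_{(n,\xi)}=\{x:x(n)=1\}$. Choose disjoint Bernstein sets $B_p$, for $p\in\Pi$. Let $W_p=B_p\cap M_p$ and $W=\bigcup_pW_p$. Let $h(w)=p$ for $w\in W_p$. The information states are the non-empty sets $V\cap\{h\ge p\}$, where $V$ is a cylinder. They form a countable basis.

The sets $\{h\ge p\}$ and $\{h>p\}$ are open, so each $W_p$ is locally closed. Let $\mathcal Q$ ask whether $h(w)$ is a pair $(n,\xi)$ with $\xi$ odd. That binary question is solvable, by the solvability criterion. Suppose, for contradiction, that it has a simplicity concept $\mathcal S$.

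The following is immediate from the form of the basis.

(i) If $X\cap\{h\ge p\}$ is dense in a cylinder $V$, then $V\cap\{h\le p\}\subseteq\mathsf{cl}(X)$.

Say that degree $D$ *occupies $p$ over* cylinder $V$ iff $V\subseteq M_p$ and $W_p\cap V\subseteq D$. In that case, (i) applies with $X=D$.

(ii) If $z\in D\cap W_p$, and $D\cap\{h\ge p\}$ is dense in a cylinder $V$ containing $z$, then $D$ occupies $p$ over a subcylinder of $V$.

For by (s1), there is a cylinder $V'\subseteq V\cap M_p$ containing $z$ such that $V'\cap\{h\ge p\}\cap\mathsf{cl}(D)\subseteq D$. By (i), $W_p\cap V'\subseteq\mathsf{cl}(D)$.

(iii) If $D$ is dense in a cylinder $V$, and $D\cap V\subseteq\{h\ge p\}$ for some $p\ne\bot$, then $D$ occupies some $q\ne\bot$ over a subcylinder of $V$.

If $D\cap\{h\ge q\}$ is dense in $V$ for every $q\ge p$, apply (ii) to any $z\in D\cap V$. Otherwise, let $q\ge p$ be least such that it is not dense. Some subcylinder of $V$ misses $D\cap\{h\ge q\}$, and it contains some $z\in D$. Then $p\le h(z)<q$, so (ii) applies to $z$. That proves (iii).

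Let $O_D$ be the union of the cylinders over which $D$ occupies some element other than $\bot$. Call $x\in M$ *generic* iff:

- $x$ has infinitely many ones;
- $x$ lies on the boundary of no $O_D$;
- for each $p$ such that $x\in M_p$, some degree $D_x(p)$ occupies $p$ over a cylinder containing $x$.

The degree $D_x(p)$ is unique, since degrees are disjoint. The generic points are comeager. That is clear for the first two conditions, since $\mathcal S$ is countable. For the third, let $V\subseteq M_p$ be a cylinder. Since $W_p\cap V$ is non-meager, some $D\cap W_p$ is dense in a subcylinder of $V$. By (ii), $D$ occupies $p$ over a further subcylinder. So, for each $p$, the third condition holds on a dense open set.

Let $x$ be generic, and let $\Pi_x=\{p\ne\bot:x\in M_p\}$. If $p\le q$ in $\Pi_x\cup\{\bot\}$, then $D_x(p)\preceq D_x(q)$, by (i) and (s2). Moreover, the map $D_x$ is strictly increasing on $\Pi_x$. To see that, let $p=(n,\xi)\in\Pi_x$ and $p'=(n,\xi+1)$. Over a small cylinder about $x$, the worlds of $W_p$ are in the closure of those of $W_{p'}$, and the two sets lie in different answers. So $D_x(p)\ne D_x(p')$, by (s3).

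(iv) If $x$ is generic and degree $D$ is dense in a cylinder containing $x$, then either $D\preceq D_x(p)$ for all $p\in\Pi_x$, or $D=D_x(q)$ for some $q\in\Pi_x$.

For suppose that $D\not\preceq D_x(p)$, where $p\in\Pi_x$. By (s2), $D$ misses $\mathsf{cl}(D_x(p))$. By (i), there is a cylinder $V$ containing $x$ in which $D$ is dense, such that $D\cap V\subseteq\{h>p\}$. By (iii), applied to each subcylinder, $O_D$ is dense in $V$. Since $x$ is not on its boundary, $x\in O_D$. That proves (iv).

Now let $p=(n,\xi)\in\Pi_x$. Any degree $D\succeq D_x(p)$ is dense in a cylinder containing $x$. So, by (iv), the degrees $\succeq D_x(p)$ are exactly the $D_x(q)$ with $p\le q\in\Pi_x$. Every non-empty final segment of $\omega^n$ has type $\omega^n$. Hence those degrees are well-ordered, with order type:
$$\tau(x,n)=\omega^n+\omega^{n-1}\cdot x(n-1)+\dots+\omega\cdot x(1).$$

Finally, fix a generic $x$, and a cylinder $V$ containing $x$ over which $D_x(\bot)$ occupies $\bot$. Choose a generic $y\in V$ distinct from $x$. Choose $n$ such that $x(n)=1$ and $x,y$ differ at some position before $n$. Let $D=D_x((n,0))$. Since $D_x(\bot)\preceq D$, the degree $D$ is dense in $V$. Apply (iv) at $y$.

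In the first case, the degrees above $D$ include an infinite descending chain, because $y$ has infinitely many ones. But they are well-ordered. In the second case, $D=D_y((k,\eta))$ for some $(k,\eta)\in\Pi_y$, so $\tau(x,n)=\tau(y,k)$. By uniqueness of Cantor normal form, $k=n$, and $x,y$ agree before $n$. Contradiction. $\square$

*Proof of proposition 10.* Let $W$ be the union of disjoint Bernstein sets $B_0,B_1,\dots$, and let $h(w)=n$ for $w\in B_n$. The information states are the sets $V\cap\{h\in J\}$, where $V$ is a cylinder and $J\subseteq\mathbb N$ is cofinite. Let $\mathcal Q=\{B_n:n\in\mathbb N\}$. Its answers are closed, so it is solvable. Suppose that $\mathcal S$ decides $\mathcal Q$ and that $\lambda$ solves $\mathcal S$.

For each $w\in B_0$, choose a state $E_w$ that locks $\lambda$ at $w$, such that $\mathcal S(w)\cap E_w\subseteq B_0$. There are only countably many pairs $(\mathcal S(w),E_w)$, and $B_0$ is non-meager. So one pair $(C,E)$ is shared by a set $Y\subseteq B_0$ that is dense in some cylinder $V$. Write $E=V_0\cap\{h\in J\}$. Then $V\subseteq V_0$ and $0\in J$.

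Every state $F=V'\cap\{h\in J'\}$, with $V'\subseteq V$ and $0\in J'\subseteq J$, is included in $E$ and meets $Y$. So $\lambda(F)=C$ for all such $F$. Those states include a local basis at each world of $B_0\cap V$. Since $\lambda$ is a solution, $B_0\cap V\subseteq C$.

Choose $n\in J\setminus\{0\}$ and $v\in B_n\cap V$, and let $D=\mathcal S(v)$. Then $D\ne C$, because $v\in E\setminus B_0$. Since $D$ is settled, there is a cylinder $V'\subseteq V$ containing $v$ such that $h$ takes only finitely many values on $D\cap V'$. None of them is $0$, because $B_0\cap V\subseteq C$. So $B_0\cap V'$ misses $\mathsf{cl}(D)$.

Let $F=V'\cap\{h\in J\}$. Then $F$ meets the path set $\mathsf{cl}(D)$ at $v$. But $\lambda(F)\cap F=C\cap F\subseteq B_0\cap V'$, which misses $\mathsf{cl}(D)$. So $\lambda$ violates the horizontal razor, and it is reversal sub-optimal by proposition 1. $\square$
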